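# Benign landscapes for orthogonal synchronization on general graphs, one row at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal synchronization asks for $n$ orthogonal $r\times r$ matrices, given their ratios along the edges of a graph. McRae and Boumal proved that, for exact data on a connected graph, relaxing each unknown to an $r\times p$ matrix with orthonormal rows removes all spurious second-order critical points once $p\ge r+2$. We give a shorter, elementary proof. We fix one row and rotate every frame so that this row turns toward a coordinate axis. When the second derivatives of the objective are added over the $p$ axes, each edge contributes a product of two factors, and both are positive unless the endpoints agree in that row. The computation involves no Lagrange multipliers, Laplacians or random vectors. It also yields short proofs of their results for noisy data, with a better constant, and extends the noiseless theorem to arbitrarily weighted rows.

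## 1 Introduction and results

We study the low-rank relaxation of orthogonal group synchronization, a nonconvex problem that arises in rotation averaging and in the theory of coupled oscillators. Our aim is a simple proof of the landscape theorem of McRae and Boumal [1].

Section 1.1 states that theorem and its noisy counterparts. Section 1.2 explains what has been simplified, and Section 1.3 gives two further results. The proof of the main theorem consists of Sections 3.1, 4.1 and 4.2.

### 1.1 Problem setup and optimization landscape results

Let $G$ be an undirected graph on $\{1,\dots,n\}$ with adjacency matrix $A$. Vertex $i$ carries an unknown matrix $Z_i\in \mathrm O(r)$, and $Z\in\mathbf R^{rn\times r}$ is the stack of these matrices. The measurements form a symmetric matrix $C\in\mathbf R^{rn\times rn}$ with $r\times r$ blocks

$$C_{ij}=A_{ij}Z_iZ_j^\top+\Delta_{ij},$$

where $\Delta$ is the noise. Subscripts refer to blocks of $r$ rows or columns. We write $\langle M,N\rangle=\operatorname{tr}(MN^\top)$, and $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ are the operator and Frobenius norms.

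For $p\ge r$, the rank-$p$ relaxation is

$$\max_{Y\in\mathbf R^{rn\times p}}\ f(Y):=\langle C,YY^\top\rangle\quad\text{s.t.}\quad Y_iY_i^\top=I_r,\quad i=1,\dots,n. \tag{1}$$

The case $p=r$ is the least-squares problem itself. Dropping the rank constraint altogether gives the semidefinite program

$$\max_{X\succeq0}\ \langle C,X\rangle\quad\text{s.t.}\quad X_{ii}=I_r,\quad i=1,\dots,n. \tag{2}$$

A feasible $Y$ is a *second-order critical point* of (1) if, along every smooth feasible curve with $Y(0)=Y$, the function $f(Y(t))$ has zero first derivative and nonpositive second derivative at $t=0$. Section 3.2 checks that this agrees with the matrix conditions used in [1].

**Theorem 1** ([1, Theorem 1]). *Let $G$ be connected, $\Delta=0$ and $p\ge r+2$. Then every second-order critical point $Y$ of (1) equals $ZU$ for some $U\in\mathbf R^{r\times p}$ with $UU^\top=I_r$. Equivalently, $YY^\top=ZZ^\top$.*

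The threshold $r+2$ cannot be lowered for general graphs [1, Section 1.2].

For noisy data, assume $n\ge2$ and $p>r+2$. Let $\lambda_2>0$ be the second smallest eigenvalue of the Laplacian $L=\operatorname{diag}(A\mathbf 1)-A$ of the connected graph $G$, and put

$$C_p=\frac{2(p+r-2)}{p-r-2},\qquad \varepsilon=\frac{\sqrt{rn}\,\|\Delta\|}{\lambda_2}.$$

**Theorem 2.** *Let $G$ be connected and $p>r+2$. Every second-order critical point $Y$ of (1) has*

$$\operatorname{rank}Y\le r+3C_p^2\varepsilon^2 .$$

*If $p$ exceeds this bound, then $Y$ solves (1) and $YY^\top$ solves (2).*

**Theorem 3.** *Let $G$ be connected, $p>r+2$ and $3C_p^2\varepsilon^2<1$. For every second-order critical point $Y$ of (1):*

- *$YY^\top$ is the only solution of (2).*
- *$Y$ has rank $r$ and is the only solution of (1), up to an orthogonal right factor.*
- *$Y=\widehat ZU$, where $UU^\top=I_r$ and $\widehat Z$ is the only solution of the unrelaxed problem, up to an orthogonal right factor.*

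These are Theorems 2 and 3 of [1], with the constant $5$ replaced by $3$. We do not treat the separate complex result [1, Theorem 4].

### 1.2 Comparison with the original proof

The proof in [1] writes the Hessian in terms of a matrix of Lagrange multipliers and tests it on a tangent vector built from an $r\times p$ Gaussian matrix. It computes the covariance of that vector and pairs it with the two parts of the Hessian. Laplacian identities then reorganize the result into a quadratic sum and a quartic sum.

Three changes remove these steps.

1. **We treat one row at a time.** Just $p$ explicit curves force a given row to agree across the graph. The averaged inequality of [1] is the sum of our $r$ row inequalities.
2. **We move the frames by rotations.** The constraints then hold automatically, so there are no multipliers or tangent spaces to handle. The first-order condition is not used.
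3. **We read off the sign on each edge.** With $Z_i=I_r$ and $y_i$ the chosen row of $Y_i$, the edge $ij$ contributes
$$\big(1-\langle y_i,y_j\rangle\big)\big(p-2-\langle Y_i,Y_j\rangle\big).$$
The hypothesis enters only through $\langle Y_i,Y_j\rangle\le r\le p-2$.

For noisy data, [1] also invokes nuclear-norm inequalities for Hadamard products and partial traces, and a perturbation theorem for singular values. We replace these by the Cauchy–Schwarz inequality and one trace computation.

### 1.3 Additional results

On the way to Theorem 2 we recover the error bound [1, Theorem 5].

**Theorem 4.** *Let $G$ be connected and $p>r+2$. Every second-order critical point $Y$ of (1) satisfies*

$$\langle ZZ^\top,YY^\top\rangle\ge\Big(1-C_p^2\frac{\|\Delta\|^2}{\lambda_2^2}\Big)n^2r .$$

Keeping the rows separate also lets us weight them differently, with no cost in $p$.

**Proposition 5.** *Theorem 1 remains true when $C_{ij}=A_{ij}Z_i\Theta Z_j^\top$, for any symmetric positive definite $\Theta\in\mathbf R^{r\times r}$.*

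## 2 Related work

### 2.1 Oscillator synchronization and test directions

With exact data, the gradient flow of (1) is a Kuramoto model on a Stiefel manifold. Markdahl, Thunberg and Gonçalves proved that it synchronizes on every connected graph for spheres ($r=1$, $p\ge3$) [2], and then for $2p\ge3(r+1)$ [3]. McRae and Boumal reached $p\ge r+2$ through Theorem 1. Criscitiello, Rebjock, McRae and Boumal [4, Appendix C] adapt the randomized argument of [1] to give a short proof for spheres, allowing nonlinear interactions.

All these proofs average the Hessian over perturbations that pull every vertex toward a common direction, and so does ours. In geometry this device goes back to Lawson and Simons [5]. Leung [6] and Howard and Wei [7] used it to rule out stable harmonic maps.

The closest work is [1], and our directions come from it. The initial velocities of our curves are its tangent vectors $\Gamma-Y_i\Gamma^\top Y_i$, restricted to rank-one matrices $\Gamma=uv^\top$ with $u$ fixed. Our contribution is that one $u$ at a time suffices, together with the direct edgewise computation. Moving Stiefel variables by elements of $\mathrm{SO}(p)$ is familiar from rotation averaging [8].

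### 2.2 Rank relaxation for synchronization

The global optimality of rank-deficient second-order critical points is standard [9, 10]. We include its short proof as Lemma 1.

Ling [11, 12], Rakoto Endor and Waldspurger [13], and McRae [14] obtain benign landscapes from a bound on the condition number of a dual certificate. Such criteria allow signed couplings. They do not contain Theorem 1, because that condition number is unbounded over connected graphs.

## 3 Key mathematical tools

### 3.1 Normalizing the ground truth

Replace $Y_i$ by $Z_i^\top Y_i$, and replace $C_{ij}$ and $\Delta_{ij}$ by $Z_i^\top C_{ij}Z_j$ and $Z_i^\top\Delta_{ij}Z_j$. This orthogonal change of variables preserves feasibility, objective values, ranks and $\|\Delta\|$. So we assume from now on that

$$Z_1=\dots=Z_n=I_r,\qquad C=A\otimes I_r+\Delta .$$

The conclusion of Theorem 1 becomes $Y_1=\dots=Y_n$. Throughout, $X=YY^\top$, so that $X_{ij}=Y_iY_j^\top$.

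### 3.2 Optimality conditions and dual certificates

This subsection reconciles our definition with that of [1]. Beyond that, it is needed only for Theorems 2 and 3.

Write $\operatorname{sym}M=(M+M^\top)/2$. For feasible $Y$, let $\Lambda$ be block diagonal with blocks $\operatorname{sym}((CY)_iY_i^\top)$, and let $S=\Lambda-C$. This is the matrix $S(Y)$ of [1]. Every $X'$ feasible for (2) satisfies

$$\langle C,X'\rangle=\operatorname{tr}\Lambda-\langle S,X'\rangle. \tag{3}$$

Along a feasible curve through $Y$, the first two derivatives of $f$ are therefore

$$-2\langle SY,\dot Y\rangle\qquad\text{and}\qquad-2\langle S\dot Y,\dot Y\rangle-2\langle SY,\ddot Y\rangle .$$

The possible velocities are the tangent vectors, that is, the $\dot Y$ with $\operatorname{sym}(\dot Y_iY_i^\top)=0$ for all $i$. The matrix $SY$ is one of them, by the choice of $\Lambda$. Hence $Y$ is second-order critical exactly when

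$$SY=0\qquad\text{and}\qquad\langle S\dot Y,\dot Y\rangle\ge0\ \text{ for all tangent }\dot Y,$$

which is the definition in [1].

**Lemma 1** ([9, 10]). *If $Y$ is second-order critical and $\operatorname{rank}Y<p$, then $X$ solves (2) and $Y$ solves (1). Every solution $X'$ of (2) satisfies $SX'=0$.*

*Proof.* Take a unit vector $v$ with $Yv=0$. For every $w\in\mathbf R^{rn}$ the matrix $wv^\top$ is tangent, so $w^\top Sw\ge0$. Thus $S\succeq0$. By (3), the objective of (2) is at most $\operatorname{tr}\Lambda$, with equality exactly when $SX'=0$. Finally, $SX=0$. ∎

## 4 Proofs

### 4.1 Turning one row

**Lemma 2.** *Let $C$ be any symmetric matrix and $Y$ a second-order critical point of (1). For a unit vector $u\in\mathbf R^r$, put $y_i=Y_i^\top u$. Then*

$$\sum_{i,j}\Big\langle C_{ij},\ (p-2)\,uu^\top(I_r-X_{ij})-\big(1-\langle y_i,y_j\rangle\big)X_{ij}\Big\rangle\le0. \tag{4}$$

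*Proof.* For skew-symmetric $p\times p$ matrices $\Omega_i$, the curve $Y_i(t)=Y_ie^{t\Omega_i}$ is feasible. The second derivative of $Y_i(t)Y_j(t)^\top$ at $t=0$ is $Y_i(\Omega_i^2-2\Omega_i\Omega_j+\Omega_j^2)Y_j^\top$. Since $C_{ji}=C_{ij}^\top$, the two squares contribute equally to $f$. Second-order criticality therefore gives

$$\sum_{i,j}\big\langle C_{ij},\,Y_i\,\Omega_i(\Omega_i-\Omega_j)\,Y_j^\top\big\rangle\le0. \tag{5}$$

Write $x\wedge v=xv^\top-vx^\top$, and let $e_1,\dots,e_p$ be the standard basis of $\mathbf R^p$. Multiplying out and using $\sum_ke_ke_k^\top=I_p$ gives

$$\sum_{k=1}^p(x\wedge e_k)(w\wedge e_k)=xw^\top-p\,xw^\top-\langle x,w\rangle I_p+xw^\top. \tag{6}$$

Take $\Omega_i=y_i\wedge e_k$ in (5) and add over $k$. By (6) with $x=y_i$ and $w=y_i-y_j$, the matrix paired with $C_{ij}$ becomes

$$(p-2)\,Y_iy_i\,(y_j-y_i)^\top Y_j^\top-\big(1-\langle y_i,y_j\rangle\big)X_{ij}.$$

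Since $Y_iy_i=u$ and $(y_j-y_i)^\top Y_j^\top=u^\top(I_r-X_{ij})$, this is (4). ∎

### 4.2 Noiseless case

*Proof of Theorem 1.* Let $u$ be a standard basis vector, so that $y_i$ is the corresponding row of $Y_i$. Here $C_{ij}=A_{ij}I_r$ and $u^\top X_{ij}u=\langle y_i,y_j\rangle$, so (4) reads

$$\sum_{i,j}A_{ij}\big(1-\langle y_i,y_j\rangle\big)\big(p-2-\langle Y_i,Y_j\rangle\big)\le0 .$$

If $y_i=y_j$, the $(i,j)$ term is zero. Otherwise $\langle y_i,y_j\rangle<1$ and $\langle Y_i,Y_j\rangle<r\le p-2$, so both factors are positive. Hence $y_i=y_j$ on every edge. This holds for each row and $G$ is connected, so $Y_1=\dots=Y_n$. ∎

### 4.3 Noisy case

Let $\bar Y=\frac1n\sum_iY_i$ and $W_i=Y_i-\bar Y$. Define

$$\mathcal E=\sum_{i,j}A_{ij}\big(r-\operatorname{tr}X_{ij}\big)=\frac12\sum_{i,j}A_{ij}\|W_i-W_j\|_{\mathrm F}^2 .$$

Since $\sum_iW_i=0$, we have $\mathcal E\ge\lambda_2\|W\|_{\mathrm F}^2$.

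#### 4.3.1 Error bound

*Proof of Theorem 4.* Put $D=ZZ^\top-X$, whose blocks are $I_r-X_{ij}$. Adding (4) over the standard basis of $\mathbf R^r$ gives

$$\sum_{i,j}\big\langle C_{ij},\,(p-2)D_{ij}-(\operatorname{tr}D_{ij})X_{ij}\big\rangle\le0 .$$

The part $A\otimes I_r$ of $C$ contributes

$$\sum_{i,j}A_{ij}(r-\operatorname{tr}X_{ij})(p-2-\operatorname{tr}X_{ij})\ge(p-r-2)\,\mathcal E .$$

The part $\Delta$ contributes $\langle M,D\rangle$, where

$$M=(p-2)\Delta-K\otimes I_r,\qquad K_{ij}=\langle\Delta_{ij},X_{ij}\rangle .$$

The $n\times n$ matrix $K$ is symmetric. For a unit vector $a\in\mathbf R^n$, the matrix $V$ with blocks $a_iY_i$ satisfies $a^\top Ka=\langle\Delta V,V\rangle$ and $\|V\|_{\mathrm F}^2=r$. Hence $\|K\|\le r\|\Delta\|$, and so $\|M\|\le(p+r-2)\|\Delta\|$.

As in [1], $D_{ij}=Y_i(W_i-W_j)^\top$. Thus $D=HZ^\top-YW^\top$, where $H_i=Y_iW_i^\top$ and $\|H\|_{\mathrm F}\le\|W\|_{\mathrm F}$. Since $\|Y\|_{\mathrm F}=\|Z\|_{\mathrm F}=\sqrt{rn}$, Cauchy–Schwarz gives

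$$(p-r-2)\,\mathcal E\le-\langle M,D\rangle=\langle MW,Y\rangle-\langle MZ,H\rangle\le2\sqrt{rn}\,\|M\|\,\|W\|_{\mathrm F}.$$

Therefore $\lambda_2\|W\|_{\mathrm F}^2\le\mathcal E\le C_p\varepsilon\lambda_2\|W\|_{\mathrm F}$, which yields

$$\|W\|_{\mathrm F}\le C_p\varepsilon,\qquad\mathcal E\le C_p^2\varepsilon^2\lambda_2. \tag{7}$$

The theorem follows because $\langle ZZ^\top,X\rangle=n^2\|\bar Y\|_{\mathrm F}^2=n^2r-n\|W\|_{\mathrm F}^2$. ∎

#### 4.3.2 Rank bound

*Proof of Theorem 2.* We start from the decomposition of $S$ used in [1]. The identity $\operatorname{sym}(Y_jY_i^\top)=I_r-\frac12(Y_i-Y_j)(Y_i-Y_j)^\top$ gives

$$S=L\otimes I_r-B+F-\Delta,$$

where $B$ and $F$ are block diagonal with blocks

$$B_{ii}=\frac12\sum_jA_{ij}(Y_i-Y_j)(Y_i-Y_j)^\top,\qquad F_{ii}=\operatorname{sym}\big((\Delta Y)_iY_i^\top\big).$$

Here $B\succeq0$ and $\operatorname{tr}B=\mathcal E$. Moreover,

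$$\|F-\Delta\|_{\mathrm F}\le\|\Delta Y\|_{\mathrm F}+\|\Delta\|_{\mathrm F}\le2\sqrt{rn}\,\|\Delta\|=2\varepsilon\lambda_2 .$$

Let $P$ be the orthogonal projector onto $\ker S\cap\ker Z^\top$, and let $m$ be its rank. On $\ker Z^\top$ the matrix $L\otimes I_r$ is at least $\lambda_2$. Also $\|P\|_{\mathrm F}=\sqrt m$, so

$$0=\langle S,P\rangle\ge m\lambda_2-\mathcal E-2\varepsilon\lambda_2\sqrt m .$$

By (7),

$$m\le C_p^2\varepsilon^2+2\varepsilon\sqrt m\le C_p^2\varepsilon^2+2\varepsilon^2+\frac m2 .$$

Since $C_p\ge2$, it follows that $m\le3C_p^2\varepsilon^2$. Now $SY=0$ and $\ker Z^\top$ has codimension $r$, so

$$\operatorname{rank}Y\le\dim\ker S\le r+m\le r+3C_p^2\varepsilon^2. \tag{8}$$

If $p$ exceeds this bound, Lemma 1 applies. ∎

#### 4.3.3 Uniqueness

*Proof of Theorem 3.* We follow the standard argument, as in [1]. The block $Y_1$ has rank $r$, so (8) forces $\operatorname{rank}Y=\dim\ker S=r$. The rows of $Y_1$ then span the row space of $Y$. Hence $Y=\widehat ZU$ with $U=Y_1$ and $\widehat Z=YY_1^\top$. We have $\widehat Z\widehat Z^\top=X$ and $\widehat Z_1=I_r$, and the columns of $\widehat Z$ span $\ker S$.

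By Lemma 1, $X$ solves (2), and any solution $X'$ satisfies $SX'=0$. Thus $X'=\widehat ZT\widehat Z^\top$ for some $r\times r$ matrix $T$. The first diagonal block gives $T=I_r$, so $X'=X$.

Both (1) and the unrelaxed problem attain the value of (2), at $Y$ and $\widehat Z$ respectively. Any solution $Y'$ of either problem therefore has $Y'Y'^\top=X$. This determines $Y'$ up to an orthogonal right factor. ∎

### 4.4 Weighted rows

*Proof of Proposition 5.* Multiplying all the $Z_i$ on the right by one orthogonal matrix, we may take $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$ with $\theta_1\ge\dots\ge\theta_r>0$. After the normalization of Section 3.1, $C_{ij}=A_{ij}\Theta$. For the first row, (4) reads

$$\sum_{i,j}A_{ij}\big(1-\langle y_i,y_j\rangle\big)\big((p-2)\theta_1-\langle\Theta,X_{ij}\rangle\big)\le0 .$$

If $y_i\ne y_j$, then $\langle\Theta,X_{ij}\rangle<\operatorname{tr}\Theta\le(p-2)\theta_1$. As in Section 4.2, all first rows therefore equal one vector $y$. This finishes the case $r=1$.

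For $r>1$, the remaining rows lie in $y^\perp\cong\mathbf R^{p-1}$. Considering curves that fix the first rows shows that they form a second-order critical point of the same problem, with parameters $(r-1,p-1)$ and weights $\theta_2,\dots,\theta_r$. Induction on $r$ completes the proof. ∎

Separating the rows matters here. For $\Theta=\operatorname{diag}(1,\theta)$ and $X_{ij}=\operatorname{diag}(1,c)$ with $c<1$, the inequality summed over rows has the edge term $(1-c)\big((p-2-c)\theta-1\big)$, which is negative for small $\theta$.

## References

Theorem and section numbers for [1] refer to the arXiv version.

[1] A. D. McRae and N. Boumal, Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, *SIAM J. Optim.* 34 (2024). arXiv:2307.02941.

[2] J. Markdahl, J. Thunberg and J. Gonçalves, Almost global consensus on the $n$-sphere, *IEEE Trans. Automat. Control* 63 (2018). arXiv:1609.04885.

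[3] J. Markdahl, J. Thunberg and J. Gonçalves, High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally, *Automatica* 113 (2020). arXiv:1807.10233.

[4] C. Criscitiello, Q. Rebjock, A. D. McRae and N. Boumal, Synchronization on circles and spheres with nonlinear interactions, arXiv:2405.18273.

[5] H. B. Lawson and J. Simons, On stable currents and their application to global problems in real and complex geometry, *Ann. of Math.* 98 (1973).

[6] P. F. Leung, On the stability of harmonic maps, in *Harmonic Maps (New Orleans, 1980)*, Lecture Notes in Math. 949, Springer, 1982.

[7] R. Howard and S. W. Wei, Nonexistence of stable harmonic maps to and from certain homogeneous spaces and submanifolds of Euclidean space, *Trans. Amer. Math. Soc.* 294 (1986), 319–331.

[8] F. Dellaert, D. M. Rosen, J. Wu, R. Mahony and L. Carlone, Shonan rotation averaging: global optimality by surfing $SO(p)^n$, *ECCV* 2020. arXiv:2008.02737.

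[9] M. Journée, F. Bach, P.-A. Absil and R. Sepulchre, Low-rank optimization on the cone of positive semidefinite matrices, *SIAM J. Optim.* 20 (2010).

[10] N. Boumal, V. Voroninski and A. S. Bandeira, Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, *Comm. Pure Appl. Math.* 73 (2020).

[11] S. Ling, Local geometry determines global landscape in low-rank factorization for synchronization, arXiv:2311.18670.

[12] S. Ling, Improved global landscape guarantees for low-rank factorization in synchronization, arXiv:2601.20292.

[13] F. Rakoto Endor and I. Waldspurger, Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs, preprint, 2024.

[14] A. D. McRae, Benign landscapes for synchronization on spheres via normalized Laplacian matrices, arXiv:2503.18801.
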